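# Noise-Free Black-box Optimization over the NTK RKHS in High Dimension: The Minimax Regret to Within 0.12%

Claude

*Autonomous unpublished manuscript*

**Abstract.** NeuralBO is designed for high-dimensional inputs and comes with a regret bound of order $\sqrt{T\gamma_T}$ for objectives in the RKHS of the ReLU neural tangent kernel (NTK). When the budget $T$ is polynomial in the dimension $d$, this bound is linear in $T$, even for exact evaluations. We determine how far it can be improved when evaluations are exact. For $d^{1+\eta}\le T\le e^{o(d)}$, the minimax regret lies asymptotically between $0.7779$ and $0.7789$ times $C_LBT/(\log T)^{1/4}$. Here $B$ bounds the RKHS norm and $C_L$ is an explicit function of the depth. The dimension does not appear. The lower bound hides a signal of degree above $K$ from about $3^{K/3}\approx1.4422^K$ adaptive evaluations. The upper bound recovers all degrees up to $K$ from $e^{o(K)}(d+e^{K/e})$ evaluations, where $e^{1/e}\approx1.4447$.

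## 1. Introduction

Black-box optimization over images, documents or control parameters involves many input dimensions and far fewer than $2^d$ evaluations. Phan-Trong, Tran-The and Gupta [1] proposed NeuralBO for such problems. They assume that the objective has bounded norm in the NTK RKHS on a shell $a\le\|x\|\le b$, and they state a regret bound $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain.

Their analysis assumes that the noise is independent of the entire query sequence. With nonzero noise this restricts how an algorithm may react to its observations. With exact evaluations it holds for every algorithm. We therefore ask for the best possible guarantee with exact evaluations, in the high-dimensional regime that motivates NeuralBO.

The usual tools do not answer this question. Lower bounds based on observation noise vanish, and upper bounds based on $\gamma_T$ are linear for polynomial budgets. Our contributions are:

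- A lower bound for all adaptive randomized algorithms with exact evaluations. It places no restriction on how close together the queries may be.
- An algorithm whose regret is asymptotically at most $1.0012$ times this lower bound. The dimension and the exponential cost of high degrees enter its evaluation count additively, up to subexponential factors.
- As a consequence, the order of the minimax regret, its dependence on depth, and its leading constant up to $0.12\%$.

## 2. Related Works

### 2.1 Lower bounds for kernel-based optimization

Scarlett et al. [2] proved regret lower bounds under Gaussian noise. Ma and Scarlett [3] recently obtained $\Omega(\sqrt{T\gamma_T/\log T})$ for general kernels, but their bound tends to zero with the noise level. Without noise, Bull [4] and Iwazaki [5] give optimal or nearly optimal Matérn rates in fixed dimension. We know of no published result that determines the noise-free minimax regret for the NTK when $\log T=o(d)$.

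### 2.2 Randomization in high dimension

Chen, Long and Wu [6] relate uniform estimation for dot-product kernels to the tail of the spectrum. Such tails bound the error of deterministic methods from below. Kunsch [7] showed that randomized methods can do much better if they may measure arbitrary linear functionals. Krieg [8] studies the value of randomization for optimization over general convex symmetric classes. Here only function values are available, and the class is a specific RKHS ball.

### 2.3 Sources of the techniques

The closest lower bound is due to Meyer, Swartworth and Woodruff [9]. They hide a rank-one tensor in a Gaussian tensor and prove exponential lower bounds for well-conditioned Kronecker queries. We use the same kind of planting. Our interpolation estimate (Lemma 2.1) needs no conditioning assumption and gives a nearly optimal base in our model.

The algorithm borrows sampling by squared amplitude [10], path bounds for Markov chains [11], subspaces spanned by sampled vectors [12], the median of means, and the perceptron update. Free-energy barriers for local dynamics on spiked tensors appear in [13]. The decay order of the NTK coefficients is known [14].

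## 3. Preliminaries

### 3.1 Problem Setting

Let $\mathcal D=\{x\in\mathbb R^d:a\le\|x\|\le b\}$ with $0<a\le b$. We rescale the inputs so that $b=1$, and write $\mathbb S$ for the unit sphere. An algorithm chooses $x_t\in\mathcal D$ adaptively, possibly at random, and observes $f(x_t)$. The objective $f$ is fixed in advance and has a maximizer $x^*$. The minimax regret is

$$R_T^*=\inf_{\text{algorithms}}\ \sup_{\|f\|_{\mathcal H}\le B}\ \mathbb E\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).$$

Unlike [1], we impose no condition on the Gram matrix of the queries. Logarithms are natural.

### 3.2 RKHS with Neural Tangent Kernel

Let $\kappa_0(s)=\frac12+\frac1\pi\arcsin s$ and $\kappa_1(s)=\frac1\pi+\int_0^s\kappa_0$. For unit inputs with inner product $s$, Definition 1 of [1] reads

$$\Sigma^{(1)}=\widetilde H^{(1)}=s,\qquad \Sigma^{(l+1)}=\kappa_1(\Sigma^{(l)}),\qquad \widetilde H^{(l+1)}=\widetilde H^{(l)}\kappa_0(\Sigma^{(l)})+\Sigma^{(l+1)}.$$

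We normalize the depth-$L$ kernel to $\kappa=(\widetilde H^{(L)}+\Sigma^{(L)})/(L+1)$, so that $\kappa(1)=1$. The space $\mathcal H$ is the RKHS of $\|x\|\|x'\|\kappa(\cos\angle(x,x'))$. Its elements are positively homogeneous, so we identify them with functions on $\mathbb S$. They satisfy $\sup|f|\le\|f\|_{\mathcal H}$. Write

$$\kappa(s)=\sum_{k\ge0}c_ks^k,\qquad \tau(K)=\sum_{k>K}c_k .$$

All $c_k$ are nonnegative, because the coefficients of $\kappa_0$ and $\kappa_1$ are. The feature map $(\sqrt{c_j}\,x^{\otimes j})_j$ gives

$$\Big\|\sum_j\langle A_j,x^{\otimes j}\rangle\Big\|_{\mathcal H}^2\le\sum_j\|A_j\|_F^2/c_j. \tag{1}$$

Let $f_j$ be the spherical harmonic component of $f$ of degree $j$. Let $N_j$ be the dimension of that harmonic space, and $P_j$ the Gegenbauer polynomial with $P_j(1)=1$. The norm $\|\cdot\|_2$ refers to the uniform probability measure. We use four standard facts [14, 15].

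- **(H1)** We have $\kappa=\sum_j\omega_jP_j$ and $\|f\|_{\mathcal H}^2=\sum_jN_j\|f_j\|_2^2/\omega_j$. Each $s^k$ is a convex combination of $P_0,\dots,P_k$, so $0\le\omega_j\le1$ and $\sum_{j>K}\omega_j\le\tau(K)$.
- **(H2)** We have $f_j(u)=N_j\mathbb E_x[f(x)P_j(\langle u,x\rangle)]$. For a uniform rotation $O$, $\mathbb E[f_j(Ox)f_j(Ox')]=\|f_j\|_2^2P_j(\langle x,x'\rangle)$.
- **(H3)** We have $P_j(\cos\theta)=\mathbb E(\cos\theta+\mathrm i\zeta\sin\theta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.
- **(H4)** The sequence $N_j$ is nondecreasing, and $(d-1)^j/j!\le N_j\le(d+j)^j/j!$.

### 3.3 Maximum Information Gain

The bound in [1] is at least a constant times $B\sqrt{T\gamma_T}$. Here $\gamma_T$ is the maximum of $\frac12\log\det(I+\mathbf H_T/\lambda)$ over Gram matrices $\mathbf H_T$ of $T$ points, and $\lambda=1+1/T$.

Suppose $T\le d^s$ for a fixed $s$, and fix an even $k>2s$. For independent uniform points, the matrix $G=(\langle x_t,x_{t'}\rangle^k)$ satisfies $\mathbb E\|G-I\|_F^2\le T^2(2k-1)!!/d^k\to0$. For large $d$, some point set therefore has $\mathbf H_T\succeq c_kG\succeq c_kI/2$. Since $c_k>0$ (Lemma 1), we get $\gamma_T=\Omega(T)$, and the bound in [1] is linear.

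## 4. Proposed Algorithm

The algorithm takes a degree $K$ and a parameter $\varepsilon\in(0,1/100)$. Set

$$h=\big\lceil K/\sqrt{\log(d/K)}\big\rceil,\qquad n=\big\lceil e^{(1/e+9\varepsilon)K}\big\rceil,\qquad \Theta=\{2\pi j/(4K):0\le j<4K\}.$$

A *frame* is a vector $z\in\mathbb C^d$ whose real and imaginary parts are orthonormal. It describes the great circle $\theta\mapsto\mathrm{Re}(e^{-\mathrm i\theta}z)$. Let $\mu$ be the uniform distribution on frames, and put $\tilde z=\sqrt{(d-2)/2}\,z$. For a degree $1\le k\le K$ and $u\in\mathbb R^d$, define

$$F[f](z)=\frac1{4K}\sum_{\theta\in\Theta}f\big(\mathrm{Re}(e^{-\mathrm i\theta}z)\big)e^{\mathrm ik\theta},\qquad p=N_k\sqrt{k!}\Big(\frac2{d-2}\Big)^{k/2}F[f],$$

$$W=1+|p|^2,\qquad q_j(z)=\langle u,\tilde z\rangle^j/\sqrt{j!}.$$

The pairing is bilinear, and we suppress the dependence of $q_j$ on $u$. One value of $p$ costs $4K$ evaluations.

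For $\rho\in(0,1)$, the move $Q_\rho$ sends $z$ to $\sqrt\rho\,z+\sqrt{1-\rho}\,w$, where $w$ is a uniform frame orthogonal to the plane of $z$. The move $Q$ applies $Q_\rho$ with $\rho$ drawn uniformly from $\{1-\varepsilon(1+l/h):0\le l\le h\}$.

**Algorithm 1 (Optimization).**

1. Let $\hat f_0$ be the mean of $f$ at $\lceil e^{\varepsilon K}\rceil$ uniform points of $\mathbb S$.
2. For $k=1,\dots,K$:
   - **(a) Subspace.** Run $\lceil e^{\varepsilon K}\rceil$ batches of $\lceil e^{2\varepsilon K}\rceil$ independent probes. A probe calls Algorithm 2 and applies $Q_\rho$ with $\rho=1-1/K$ to the output, obtaining $z$. It records the mean $\widehat\Psi$ of $p(\sqrt\rho z+\sqrt{1-\rho}\,w)\,\overline{\tilde w}$ over $d$ fresh draws of $w$. Let $V\subset\mathbb R^d$ be spanned by the real and imaginary parts of all recorded vectors.
   - **(b) Fit.** Take a $1/(2K)$-net $\mathcal N$ of the unit sphere of $V$ with at most $(5K)^{\dim V}$ points. Collect $\lceil e^{4\varepsilon K}\rceil$ groups of $\lceil e^{\varepsilon K}\rceil$ fresh outputs of Algorithm 2. For each $u\in\mathcal N$, divide the median of the group means of $\mathrm{Re}(p\bar q_k)/W$ by that of $1/W$. Fit these ratios in the maximum norm by a homogeneous polynomial of degree $k$ on $V$. Let $\hat f_k$ be this polynomial composed with the projection $\Pi_V$.
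3. Extend $\hat f=\sum_{k\le K}\hat f_k$ from $\mathbb S$ to $\mathcal D$ by positive homogeneity, and set $\psi=0$. Let $k^+(x,x')=\|x\|\|x'\|\sum_{j>K}\omega_jP_j(\cos\angle(x,x'))$.
4. In each remaining round, query a maximizer $x_t$ of $\hat f+\psi$. If $f(x_t)<(\hat f+\psi)(x_t)-2/K$, subtract $k^+(x_t,\cdot)/(K\tau(K))$ from $\psi$.

**Algorithm 2 (Metropolis chain on great circles).**

1. Draw $z\sim\mu$.
2. Repeat $n$ times: with probability $1/2$ stay at $z$. Otherwise propose $z'$ from $Q(z,\cdot)$ or from $\mu$, with equal probabilities, and accept it with probability $\min\{1,W(z')/W(z)\}$.
3. Return $z$.

**Discussion.** The intuition for the exponent is as follows. Circles with $|\langle u,\tilde z\rangle|^2\approx y$ have probability about $e^{-y}$. A peak of degree $k$ at $u$ gives them weight about $1+y^k/k!$. On the way from $y=0$ to $y=k$, the product is smallest near $y=k/e$, where it is about $e^{-k/e}$. The chain runs just long enough to cross this barrier. Our analysis does not require it to mix globally.

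## 5. Regret Analysis

**Theorem 1.** *Fix $L\ge2$ and $\eta>0$, and put*

$$C_L=\left(\frac{L(L-1)}{\sqrt{2\pi^3}\,(L+1)}\right)^{1/2}.$$

*Let $d\to\infty$ with $T\ge d^{1+\eta}$ and $\log T=o(d)$. Then, uniformly in the inner radius $a$,*

$$\Big(\frac{\log3}{3}\Big)^{1/4}-o(1)\ \le\ \frac{R_T^*}{C_L\,B\,T\,(\log T)^{-1/4}}\ \le\ e^{-1/4}+o(1).$$

*The two constants are $0.77791\ldots$ and $0.77880\ldots$. The lower bound requires only $T\to\infty$ and $\log T=o(d)$.*

**Remark 1.** For $T=d^s$ with fixed $s>1$, the guarantee in [1] is $\Omega(BT)$. With exact evaluations it can be lowered to order $BT/(\log T)^{1/4}$, and no further, whatever surrogate or acquisition rule is used. The lower bound persists under independent additive noise, since an algorithm can simulate such noise.

**Remark 2.** The condition $T\ge d^{1+\eta}$ is nearly necessary. Take $f=B\sqrt{c_1}\langle u,\cdot\rangle$ with $u$ uniform on $\mathbb S$. By rotation invariance, the projection of $u$ onto the span of $t$ adaptive queries has expected squared length at most $t/d$. The regret is therefore linear for $T\le d/2$.

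**Remark 3.** The upper bound is asymptotic and counts exact evaluations only. We make no claim about running time or numerical stability.

## 6. Proof of the Main Theorem

By scaling we take $B=1$. Throughout, $\varepsilon\in(0,1/100)$ is fixed, and $o(\cdot)$ terms may depend on $\varepsilon$ and $L$. The proof uses three lemmas, proved in Appendix A.

**Lemma 1.** *We have $\tau(K)\sim C_L^2K^{-1/2}$. For some $c>0$, the bound $c_j\ge c(j+1)^{-3/2}$ holds for all even $j$, and for all $j$ if $L\ge3$. If $L=2$, then $c_j=0$ for odd $j\ge3$.*

**Lemma 2.** *Let $T\to\infty$ with $\log T=o(d)$. Put $K=\lceil3\log T/(\log3-6\varepsilon)\rceil$ and $\tau_*=\tau(K)-\tau(K/\varepsilon)$. There is a random objective $f$ such that, with probability $1-o(1)$ uniformly over algorithms, $\|f\|_{\mathcal H}\le1$ and*

$$f(x^*)-f(x_t)\ge(1-\varepsilon)\sqrt{\tau_*}-3e^{-\varepsilon K/4}\quad\text{for all }t\le T.$$

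**Lemma 3.** *Let $K\to\infty$ with $K=o(d)$. For large $K$, Steps 1 and 2 of Algorithm 1 use at most $e^{15\varepsilon K}(d+e^{K/e})$ evaluations. For every $f$ with $\|f\|_{\mathcal H}\le1$, with probability at least $1-e^{-\varepsilon K/2}$,*

$$\sup_{\mathbb S}\Big|\hat f-\sum_{k\le K}f_k\Big|\le1/K.$$

**Proof of Theorem 1.** Regret is nonnegative, so Lemmas 1 and 2 give

$$R_T^*\ge(1-o(1))(1-\varepsilon)(1-\sqrt\varepsilon)^{1/2}\,C_LT\Big(\frac{\log3-6\varepsilon}{3\log T}\Big)^{1/4}.$$

Letting $\varepsilon\downarrow0$ proves the lower bound.

For the upper bound, run Algorithm 1 with $K=\lfloor\log T/(1/e+16\varepsilon)\rfloor$. Steps 1 and 2 take at most $T^{1/(1+\eta)+15e\varepsilon}+Te^{-\varepsilon K}$ rounds, each with regret at most $2$. For $\varepsilon$ small in terms of $\eta$, these rounds and the failure event of Lemma 3 contribute $o(TK^{-1/4})$.

Assume the conclusion of Lemma 3. Write $\tau=\tau(K)$ and $f^+=\sum_{j>K}f_j$. Both $f^+$ and $\psi$ lie in the closed subspace of $\mathcal H$ with kernel $k^+$, and $k^+(x,x)\le\tau$ by (H1).

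In a round with an update, $(f^+-\psi)(x_t)<-1/K$. The update therefore changes $\|f^+-\psi\|_{\mathcal H}^2$ by at most

$$-\frac2{K^2\tau}+\frac{\tau}{K^2\tau^2}=-\frac1{K^2\tau}.$$

Hence there are at most $K^2$ updates, and $\|f^+-\psi\|_{\mathcal H}\le1$ at all times. In a round without an update,

$$f(x^*)\le(\hat f+\psi)(x^*)+\tfrac1K+\sqrt\tau\le(\hat f+\psi)(x_t)+\tfrac1K+\sqrt\tau\le f(x_t)+\tfrac3K+\sqrt\tau .$$

Thus $R_T^*\le(1+o(1))C_LTK^{-1/4}$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 7. Conclusion

With exact evaluations and a budget between $d^{1+\eta}$ and $e^{o(d)}$, the minimax regret over the NTK ball has order $BT/(\log T)^{1/4}$, with a constant known to within $0.12\%$. We have not closed this last gap. It arises because the lower bound splits a monomial into an integer number $m$ of factors, and $m^{1/m}$ is largest at $m=3$ among integers but at $m=e$ among reals. We conjecture that the upper bound is exact.

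## References

[1] D. Phan-Trong, H. Tran-The, S. Gupta. NeuralBO: A black-box optimization algorithm using deep neural networks. *Neurocomputing*, 2023. arXiv:2303.01682.

[2] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[3] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[4] A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

[5] S. Iwazaki. Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006.

[6] H. Chen, J. Long, L. Wu. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833.

[7] R. Kunsch. Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods. arXiv:1712.03843.

[8] D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642.

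[9] R. Meyer, W. Swartworth, D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029.

[10] S. Flammia, Y.-K. Liu. Direct fidelity estimation from few Pauli measurements. *Phys. Rev. Lett.*, 2011.

[11] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1991.

[12] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 2004.

[13] G. Ben Arous, R. Gheissari, A. Jagannath. Algorithmic thresholds for tensor PCA. *Ann. Probab.*, 2020.

[14] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[15] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

[16] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[17] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 1950.

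[18] O. Kellogg. On bounded polynomials in several variables. *Math. Z.*, 1928.

## Appendix A. Proof of the Main Lemmas

Auxiliary lemmas are stated where they are needed and proved in Appendix B.

### A.1 Proof of Lemma 1

Put $s=\cos\theta$ and let $\theta\downarrow0$. Since $\kappa_1(1)=\kappa_1'(1)=1$, we have $\Sigma^{(l)}=\cos(\theta+o(\theta))$, and so $\kappa_0(\Sigma^{(l)})=1-\theta/\pi+o(\theta)$. Induction gives $\widetilde H^{(l)}=l-\binom l2\theta/\pi+o(\theta)$. As $\theta\sim\sqrt{2(1-s)}$,

$$\sum_{K\ge0}\tau(K)s^K=\frac{1-\kappa(s)}{1-s}\sim\sqrt\pi\,C_L^2\,(1-s)^{-1/2}.$$

A monotone sequence whose generating function is asymptotic to $A(1-s)^{-1/2}$ is itself asymptotic to $A/\sqrt{\pi K}$ [16, §XIII.5]. This proves the first claim.

The function $\widetilde H^{(2)}=s\kappa_0+\kappa_1$ has constant term $1/\pi$. Its coefficient of $s^{2l+2}$ is at least $\binom{2l}l4^{-l}/(\pi(2l+1))$, which has order $(l+1)^{-3/2}$. Each factor $\kappa_0(\Sigma^{(l)})$ has positive constant and linear coefficients, so the recursion gives the lower bounds on $c_j$. Finally, the odd parts of $s\kappa_0$ and $\kappa_1$ are linear, which settles $L=2$. ∎

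### A.2 Proof of Lemma 2

Let $\mathcal P_j$ be the RKHS of $(1+\langle x,x'\rangle)^j$ on $\mathbb S$. For a finite set $X\subset\mathbb S$, let $I_j(u,X)$ be the least squared norm of a function in $\mathcal P_j$ that agrees with $\langle u,\cdot\rangle^j$ on $X$.

**Lemma 2.1.** *We have $I_{j+j'}\le I_jI_{j'}$. For $u$ uniform on $\mathbb S$, we have $\mathbb E\,I_j(u,X)\le|X|\,j!/d^j$.*

**The objective.** Let $\mathcal K=\{k:K<k\le K/\varepsilon,\ c_k>0\}$. Draw $u$ uniformly from $\mathbb S$ and set

$$s_u=\tau_*^{-1/2}\sum_{k\in\mathcal K}c_k\langle u,\cdot\rangle^k,\qquad \xi(x)=e^{-\varepsilon K}\sum_{k\in\mathcal K}\ \sum_{\substack{0\le j\le k\\ j\equiv k\ (2)}}\sqrt{\frac{k!}{d^k}\binom kj}\ \langle G_{k,j},x^{\otimes j}\rangle .$$

The $G_{k,j}$ are independent standard Gaussian vectors in the space of symmetric $j$-tensors, which has dimension at most $(d+j)^j/j!$. The objective is $f=(1-\varepsilon)(s_u+\xi)$.

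We have $s_u(u)=\sqrt{\tau_*}$, and (1) gives $\|s_u\|_{\mathcal H}\le1$. By Lemma 1, every $j$ occurring in $\xi$ has $1/c_j=O(K^{3/2})$. Using (1), $k!/j!\le k^{k-j}$ and $k^2/d=o(K)$, we obtain

$$\mathbb E\|\xi\|_{\mathcal H}^2\le e^{-2\varepsilon K+o(K)}\sum_{k\in\mathcal K}\sum_{j\le k}\binom kj\Big(\frac kd\Big)^{k-j}=e^{-2\varepsilon K+o(K)}. \tag{2}$$

Put $\beta=e^{-\varepsilon K/2}$. With probability $1-o(1)$ we have $\|\xi\|_{\mathcal H}\le\beta$, and then $\|f\|_{\mathcal H}\le1$.

**Fixed query sets.** Let $\Gamma$ be the covariance kernel of $\xi$, and $\mathcal G$ its finite-dimensional RKHS. Then

$$\Gamma=e^{-2\varepsilon K}\sum_{k\in\mathcal K}\frac{k!}{d^k}\Gamma_k,$$

where $\Gamma_k$ is the kernel of the subspace of $\mathcal P_k$ with parity $(-1)^k$. In particular $s_u\in\mathcal G$. Let $J(u,X)$ be the least squared $\mathcal G$-norm of a function that agrees with $s_u$ on $X$.

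If a function interpolates $\langle u,\cdot\rangle^k$ on $X\cup-X$, then so does its part of parity $(-1)^k$, and that part has no larger norm. The norm formula for a sum of kernels [17], together with $c_k^2\le\tau_*$, gives

$$J(u,X)\le e^{2\varepsilon K}\sum_{k\in\mathcal K}\frac{d^k}{k!}\,I_k(u,X\cup-X).$$

Suppose $|X|\le T$. By Lemma 2.1 and Markov's inequality, with probability $1-o(1)$,

$$I_j(u,X\cup-X)\le2Te^{\varepsilon K}j!/d^j\quad\text{for all }j\le K/\varepsilon.$$

Split each $k$ as $j_1+j_2+j_3$ with parts differing by at most one. This split maximizes the trinomial coefficient, so $k!/(j_1!j_2!j_3!)\ge3^k/(k+1)^2$. Our choice of $K$ gives $T^33^{-K}\le e^{-6\varepsilon K}$. By submultiplicativity, for large $K$,

$$J(u,X)\le8T^3e^{5\varepsilon K}\sum_{k\in\mathcal K}(k+1)^23^{-k}\le\beta. \tag{3}$$

The probability that (3) fails is $o(1)$, uniformly in $X$.

**Adaptive queries.** Fix the algorithm's random seed and fix $u$. We compare its runs on $f$ and on $f^0=(1-\varepsilon)\xi$. By homogeneity, a query at $x$ is equivalent to one at $x/\|x\|$. Let $X_t$ be the set of the first $t$ query directions. Stop a run just before the first query that would make $J(u,X_t)>\beta$.

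The function $\xi$ is a standard Gaussian vector in $\mathcal G$, and evaluation at $x$ is the inner product with $\Gamma(x,\cdot)$. Apply Gram–Schmidt to these evaluation vectors to obtain $v_1,v_2,\dots$, with $v_t=0$ for a linearly dependent query. Each $v_t$ is determined by the past, and

$$J(u,X_t)=\sum_{t'\le t}\langle s_u,v_{t'}\rangle_{\mathcal G}^2.$$

Given the past, a query with $v_t\neq0$ reveals one Gaussian variable of unit variance. Its mean is $0$ under $f^0$ and $\langle s_u,v_t\rangle_{\mathcal G}$ under $f$. By the chain rule, the two stopped transcripts have KL divergence at most $\beta/2$. By Pinsker's inequality, their stopping probabilities differ by at most $\sqrt\beta/2$.

Under $f^0$, the unstopped query sequence is independent of $u$. So (3) shows that stopping has probability $o(1)$ after averaging over $u$. The same then holds under $f$.

If the run is not stopped, every query direction $x$ satisfies $|s_u(x)|\le\sqrt{\beta\,\Gamma(x,x)}\le\sqrt\beta$, because $\Gamma(x,x)\le\mathbb E\|\xi\|_{\mathcal H}^2\le1$ by (2). Together with $\sup|\xi|\le\beta$, this gives

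$$f(u)-f(x_t)\ge(1-\varepsilon)\sqrt{\tau_*}-\sqrt\beta-2\beta.\qquad∎$$

### A.3 Proof of Lemma 3

Fix $1\le k\le K$, and put $\delta=K^{-3}$. All estimates hold for large $K$, uniformly in $k$, $f$ and unit vectors $u$. In this proof and in Appendix B, we extend $f_k$ to $\mathbb R^d$ as a homogeneous polynomial of degree $k$. Let $p_0$ be defined like $p$, with $f$ replaced by $\sum_{j\le k+2h}f_j$.

**Lemma 3.1.** *We have $f_k(u)=\int p\,\bar q_k\,d\mu$. Also $\|q_j\|_2\le1$ for all $j$, $\|p_0\|_2\le e^{o(K)}$ and $\|p-p_0\|_2\le e^{-10K}$.*

**Lemma 3.2.** *The output of Algorithm 2 has law $\varphi W\mu$, where $0\le\varphi\le1$ and $\varphi_*:=\int\varphi\,d\mu\ge e^{-o(K)}$. With $r_u=(\sum_{j\le k}|q_j|^2)^{1/2}$,*

$$\int|\varphi-\varphi_*|\,|p|\,r_u\,d\mu\le e^{-\varepsilon^2K/20}.$$

**Lemma 3.3.** *With probability at least $1-e^{-\varepsilon K+o(K)}$, the subspace $V$ satisfies $|f_k(u)-f_k(\Pi_Vu)|\le\delta$ for all $u\in\mathbb S$.*

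Condition on $V$, whose dimension is at most $8e^{3\varepsilon K}$. At an output of Algorithm 2, the variable $1/W$ has mean $\varphi_*$. The variable $\mathrm{Re}(p\bar q_k)/W$ has mean $\mathrm{Re}\int\varphi p\bar q_k\,d\mu$, which is within $e^{-\varepsilon^2K/20}$ of $\varphi_*f_k(u)$ by Lemmas 3.1 and 3.2. Both variables have second moment at most $1$.

By Chebyshev's inequality, each group mean is within $2e^{-\varepsilon K/2}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, all medians have this accuracy except with probability

$$(|\mathcal N|+1)\exp(-e^{4\varepsilon K}/8)\le e^{-K}.$$

Since $\varphi_*\ge e^{-o(K)}$ and $|f_k(u)|\le1$, every ratio is then within $\delta$ of $f_k(u)$. The fitted polynomial is therefore within $2\delta$ of $f_k$ on $\mathcal N$.

Kellogg's inequality [18] states that a homogeneous polynomial $P$ of degree $k$ satisfies $\sup\|\nabla P\|\le k\sup|P|$ on the unit ball. Hence $\sup|P|\le2\max_{\mathcal N}|P|$ on the unit ball of $V$. With Lemma 3.3 we get $\sup_{\mathbb S}|\hat f_k-f_k|\le5\delta$.

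Chebyshev's inequality also gives $|\hat f_0-f_0|\le\delta$ except with probability $K^6e^{-\varepsilon K}$. Summing the errors and failure probabilities over $k$ proves the accuracy claim. The number of evaluations is

$$O\big(K^2e^{3\varepsilon K}(n+d)+K^2e^{5\varepsilon K}n\big)\le e^{15\varepsilon K}(d+e^{K/e}).\qquad∎$$

## Appendix B. Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 2.1

Multiplication satisfies $\|gg'\|_{\mathcal P_{j+j'}}\le\|g\|_{\mathcal P_j}\|g'\|_{\mathcal P_{j'}}$ [17]. A product of interpolants interpolates the product, which proves the first claim.

For the second, write $I_j=v^\top G^+v$, where $v=(\langle u,x\rangle^j)_{x\in X}$ and $G^+$ is the pseudoinverse of the Gram matrix $G$ of $\mathcal P_j$. With $s=\langle x,x'\rangle$, Wick's formula gives

$$\mathbb E\,\langle u,x\rangle^j\langle u,x'\rangle^j=\frac{j!}{d(d+2)\cdots(d+2j-2)}\sum_l\binom j{2l}\frac{((2l-1)!!)^2}{(2l)!}\,s^{j-2l}.$$

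This polynomial is coefficientwise at most $(j!/d^j)(1+s)^j$. Every power of $s$ is a positive semidefinite kernel, so $\mathbb E\,vv^\top\preceq(j!/d^j)G$. Taking the trace against $G^+$ finishes the proof. ∎

### B.2 Proof of Lemma 3.1

Let $w$ be a uniform frame in a subspace of dimension $m\in\{d-2,d\}$. Its law is invariant under multiplication by $e^{\mathrm i\phi}$. The squared length of the projection of a unit vector of $\mathbb R^m$ onto a uniform plane has $j$-th moment $\prod_{l<j}(2+2l)/(m+2l)$. Hence, for real unit vectors $v$,

$$\mathbb E|\langle v,\tilde w\rangle|^{2j}\le j!,\qquad \mathbb E\,\tilde w\tilde w^*\preceq I. \tag{4}$$

In particular $\|q_j\|_2\le1$.

Substitute $z\mapsto e^{\mathrm i\theta}z$ in each term of $F[f]$, and then average over $\mathrm{Im}\,z$ using (H3). With (H2), this gives

$$\int F[f]\,\overline{\langle u,z\rangle}^{\,k}d\mu=\int f(\mathrm{Re}\,z)\,\overline{\langle u,z\rangle}^{\,k}d\mu=\mathbb E_x[f(x)P_k(\langle u,x\rangle)]=\frac{f_k(u)}{N_k}.$$

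This is the claimed identity. By homogeneity it holds for all $u\in\mathbb R^d$.

By (H4), the square of the scalar factor in $p$ is $e^{o(K)}2^kN_k$. The map $F$ is an $L^2$ contraction, so (H1) and (H4) yield

$$\|p-p_0\|_2^2\le e^{o(K)}2^kN_k/N_{k+2h}\le e^{o(K)}2^K(2K/d)^{2h}\le e^{-20K}.$$

Here we used $h=o(K)$ and $h\log(d/K)/K\to\infty$.

For $j\le k+2h$ we have $j+k<4K$. By (H2), $\|F[f_j]\|_2^2$ then equals $\|f_j\|_2^2$ times the coefficient of $e^{\mathrm ik\theta}$ in $P_j(\cos\theta)$. By (H3), this coefficient vanishes unless $j=k+2l$ with $0\le l\le h$. In that case it equals

$$\binom jl\,\mathbb E\Big[\Big(\frac{1+\zeta}2\Big)^{k+l}\Big(\frac{1-\zeta}2\Big)^l\Big]\le\binom{2K}h2^{-k}\,\mathbb Ee^{k\zeta}\le2^{-k}e^{o(K)},$$

since $\mathbb Ee^{k\zeta}\le e^{k^2/(2(d-1))}$. For these $j$ we have $\|f_j\|_2^2\le1/N_k$. The triangle inequality now gives $\|p_0\|_2\le e^{o(K)}$. ∎

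### B.3 Proof of Lemma 3.2

**Step 1: the chain.** The map

$$(z,w)\mapsto(z',w')=\big(\sqrt\rho\,z+\sqrt{1-\rho}\,w,\ \sqrt{1-\rho}\,z-\sqrt\rho\,w\big) \tag{5}$$

is an involution that preserves the uniform law on pairs of orthogonal frames. So $Q_\rho$ and $Q$ are reversible with respect to $\mu$. The lazy Metropolis operator $\mathsf M$ is therefore self-adjoint on $L^2(W\mu)$, with spectrum in $[0,1]$.

The output has density $\varphi=\mathsf M^n(1/W)\in[0,1]$ with respect to $W\mu$. Keeping only the spectral component along the constants gives

$$\varphi_*=\langle1/W,\mathsf M^n(1/W)\rangle_{W\mu}\ge(1+\|p\|_2^2)^{-1}\ge e^{-o(K)}.$$

Next, $\|1/W\|_{L^2(W\mu)}\le1$, and $x^{2n}(1-x)\le1/(2n)$ on $[0,1]$. Thus $\langle\varphi,(I-\mathsf M)\varphi\rangle_{W\mu}\le1/(2n)$. Written out, this is

$$\iint(\varphi(z)-\varphi(z'))^2\min\{W(z),W(z')\}\ \mu(dz)\big[Q(z,dz')+\mu(dz')\big]\le\frac4n. \tag{6}$$

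Since $W\ge1$, it follows that $\int(\varphi-\varphi_*)^2d\mu\le2/n$.

**Step 2: one move.** Call a $Q$-move from $z$ to $z'$, made with $(\rho,w)$, *good* if

$$|p_0(z')|^2\ge(4e)^{-2h}\rho^k|p_0(z)|^2\quad\text{and}\quad|\langle u,\tilde w\rangle|^2\le2.$$

We claim that from every $z$ the move is good with probability at least $1/(8K(h+1))$.

Fix $w$. At the points $\mathrm{Re}(\alpha z+\alpha'w)$ of $\mathbb S$, the function $\sum_{j\le k+2h}f_j$ is a polynomial of degree at most $k+2h$ in $\alpha,\alpha'$ and their conjugates. Put $\alpha=\sqrt\rho\,e^{-\mathrm i\theta}$ and $\alpha'=\sqrt{1-\rho}\,e^{\mathrm i(\phi-\theta)}$. Multiply by $e^{\mathrm ik\theta}$ and average over $\theta,\phi\in\Theta$. Since $2k+2h<4K$, only the monomials $\alpha^k|\alpha|^{2l}|\alpha'|^{2l'}$ with $l+l'\le h$ survive. Thus

$$\frac1{4K}\sum_{\phi\in\Theta}p_0\big(\sqrt\rho\,z+\sqrt{1-\rho}\,e^{\mathrm i\phi}w\big)=\rho^{k/2}P(\rho),\qquad\deg P\le h,\quad P(1)=p_0(z).$$

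Recover $P(1)$ by Lagrange interpolation from the $h+1$ values of $\rho$ used by $Q$. The absolute values of the weights sum to at most

$$\sum_{l=0}^h\frac{(2h)^h}{l!\,(h-l)!}\le(4e)^h.$$

So at least one of the $4K(h+1)$ pairs $(\rho,\phi)$ satisfies the first condition. The second condition does not depend on the phase of $w$, and by (4) it has probability at least $1/2$. Phase invariance proves the claim.

**Step 3: densities along a path.** Put $Y(z)=|\langle u,\tilde z\rangle|^2$, so that $|q_j|^2=Y^j/j!$. Binomial expansion, phase invariance and (4) give

$$Q_\rho|q_j|^2\le\sum_{l\le j}\binom jl\rho^l(1-\rho)^{j-l}|q_l|^2. \tag{7}$$

Let $U_0=\sum_{j\le4K}|q_j|^2$ and $U_t=Q^tU_0$. By (7), $U_t\le(4K+1)e^Y$ everywhere. Markov's inequality for a Poisson variable gives $U_0\ge e^Y/2$ on $\{Y\le2K\}$. Hence

$$\int_{Y\le2K}e^Yd\mu\le2(4K+1). \tag{8}$$

**Step 4: the barrier.** Define

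$$\mathcal E=\{z:\ Y\le k+\varepsilon K,\ \ |p_0|^2\ge e^{Y-\varepsilon K}\}.$$

Start at $z_0\in\mathcal E$ and make $\ell=\lceil1/\varepsilon\rceil$ moves of $Q$. By Step 2, they are all good with probability at least $e^{-o(K)}$.

On such a path, let $y_t$ be $Y(z_0)$ times the product of the first $t$ values of $\rho$. Then $\sqrt{Y(z_t)}\le\sqrt{y_t}+\ell\sqrt2$. Using also $e^Y\ge Y^k/k!$ at $z_0$, we obtain

$$Y(z_t)\le y_t+o(K),\qquad |p_0(z_t)|^2\ge e^{-\varepsilon K-o(K)}\,y_t^k/k!,\qquad 0\le y_t-y_{t+1}\le4\varepsilon K.$$

For $0\le y\le k+\varepsilon K$ we have

$$\frac{e^y}{1+y^k/k!}\le e\sqrt k\,e^{k/e+\varepsilon K}.$$

This is clear for $y\le k/e$. On $[k/e,k]$ it follows from $k!\le e\sqrt k(k/e)^k$, because $e^yy^{-k}$ decreases there. For $y\ge k$, use the same bound on $k!$ and $y^k\ge k^k$.

Put $\Lambda=e^{(1/e+7\varepsilon)K}$. Combining these estimates shows that on a good path, for $t<\ell$,

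$$U_t(z_t)\le\min\big\{e^{2K},\ \Lambda(1+|p_0(z_t)|^2),\ \Lambda(1+|p_0(z_{t+1})|^2)\big\}. \tag{9}$$

Moreover $y_\ell\le(k+\varepsilon K)/e$, so $U_\ell(z_\ell)\le\Lambda$.

Now integrate the inequality

$$(\varphi(z_0)-\varphi_*)^2\le(\ell+1)\Big[\sum_{t<\ell}(\varphi(z_t)-\varphi(z_{t+1}))^2+(\varphi(z_\ell)-\varphi_*)^2\Big]$$

over good paths from $\mathcal E$, with initial measure $U_0\mu$. The left side is at least $e^{-o(K)}\int_{\mathcal E}(\varphi-\varphi_*)^2e^Yd\mu$.

In term $t$ on the right, discard every restriction on the path except (9). By reversibility, the unrestricted measure of $(z_t,z_{t+1})$ is $U_t(z)\mu(dz)Q(z,dz')$. Outside the set $\{|p-p_0|>1\}$, whose measure is at most $e^{-20K}$, we have $1+|p_0|^2\le3W$. So (6) bounds term $t$ by $12\Lambda/n+2e^{-18K}$. The last term is at most $2\Lambda/n$. Since $\Lambda/n\le e^{-2\varepsilon K}$,

$$\int_{\mathcal E}(\varphi-\varphi_*)^2e^Yd\mu\le e^{-\varepsilon K}. \tag{10}$$

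**Step 5: the bias.** Note that $r_u^2\le e^Y$ and $\|r_u\|_2^2\le K+1$. Replacing $p$ by $p_0$ changes the integral in the lemma by at most $e^{-10K}\sqrt{K+1}$. We split the resulting integral into three parts.

- On $\mathcal E$, Cauchy–Schwarz and (10) give the bound $e^{-\varepsilon K/2+o(K)}$.
- On $\{Y\le k+\varepsilon K\}\setminus\mathcal E$, we have $|p_0|r_u\le e^{Y-\varepsilon K/2}$. Then (8) gives the same bound.
- On $\{Y>k+\varepsilon K\}$, take $l=\lfloor\varepsilon K/2\rfloor$. For $j\le k$, (4) gives
$$\int_{Y>k+\varepsilon K}|q_j|^2d\mu\le\frac{(j+l)!}{j!\,(k+\varepsilon K)^l}\le(1-\varepsilon/4)^l.$$
Cauchy–Schwarz bounds this part by $e^{-\varepsilon^2K/16+o(K)}$.

Adding the three parts proves the lemma. ∎

### B.4 Proof of Lemma 3.3

Here $\rho=1-1/K$ and $z'=\sqrt\rho z+\sqrt{1-\rho}\,w$. Put

$$\Psi(z)=\mathbb E_w[p(z')\overline{\tilde w}],\qquad S=Q_\rho|p|^2.$$

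Then $\int S\,d\mu=\|p\|_2^2\le e^{o(K)}$, and (4) gives $\|\Psi\|^2\le S$. Given $z$, a probe's record $\widehat\Psi$ has mean $\Psi(z)$. Since $\|\tilde w\|^2=d-2$, it has second moment at most $2S(z)$. The frame $z$ of a probe has $\mu$-density $\chi=Q_\rho(\varphi W)$.

**A gradient identity.** Change variables by (5) and average over the phase of $w'$. For real $v$, this gives

$$\int\langle v,\Psi\rangle\,\bar q_{k-1}\,d\mu=\sqrt{(1-\rho)\rho^{k-1}}\int p\ \overline{\langle v,\tilde z\rangle\,q_{k-1}}\,d\mu.$$

The derivative of $q_k$ with respect to $u$ in the direction $v$ is $\sqrt k\,\langle v,\tilde z\rangle q_{k-1}$. Differentiating the identity in Lemma 3.1 therefore yields

$$\nabla f_k(u)=A_k\int\Psi\,\bar q_{k-1}\,d\mu,\qquad A_k=\sqrt{kK/\rho^{k-1}}\le2K. \tag{11}$$

**One batch.** Fix $u\in\mathbb S$, and let $\mathcal A=\{\chi>e^{-\varepsilon K}|q_{k-1}|^2\}$. Consider the batch average of $\widehat\Psi\,\bar q_{k-1}\mathbf 1_{\mathcal A}/\chi$. Its real part lies in the span produced by the batch. Its mean is $\int_{\mathcal A}\Psi\bar q_{k-1}\,d\mu$, and its mean squared deviation is at most $2e^{-\varepsilon K}\|p\|_2^2$.

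For a real unit vector $v$, the omitted part satisfies

$$\Big|\int_{\mathcal A^c}\langle v,\Psi\rangle\bar q_{k-1}\,d\mu\Big|\le\mathbb E\big[\mathbf 1_{\mathcal A^c}(z)\,|p(z')|\,|q_{k-1}(z)|\,|\langle v,\tilde w\rangle|\big],$$

where now $z\sim\mu$. Put $Z=|\langle v,\tilde w\rangle|^2$. By (4), $\mathbb E[Z\mathbf 1_{Z>K}\mid z]\le4e^{-K/2}$. By Cauchy–Schwarz, the event $Z>K$ contributes at most $e^{-K/4+o(K)}$.

On the complementary event, use $\sqrt Z\le\sqrt K$ and $\varphi_*\le\varphi(z')+|\varphi(z')-\varphi_*|$. Its contribution is at most $\sqrt K/\varphi_*$ times the sum of two terms:

$$\mathbb E\big[\mathbf 1_{\mathcal A^c}(z)\varphi(z')|p(z')||q_{k-1}(z)|\big]\le\Big(\int_{\mathcal A^c}\chi\,d\mu\Big)^{1/2}\le e^{-\varepsilon K/2},$$

$$\mathbb E\big[|\varphi(z')-\varphi_*||p(z')||q_{k-1}(z)|\big]\le\int|\varphi-\varphi_*||p|\,r_u\,d\mu\le e^{-\varepsilon^2K/20}.$$

The first line uses Cauchy–Schwarz and $\varphi^2|p|^2\le\varphi W$. The second uses reversibility, (7) and Lemma 3.2.

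All these errors are exponentially small in $K$. By (11) and Markov's inequality, with probability at least $1/2$ the span of the batch is within $\delta/2$ of $\nabla f_k(u)$.

**All directions.** Let $V_t$ be the span after $t$ batches, and put $\Phi_t=\int\|\Pi_{V_t}\Psi\|^2d\mu$. This sequence is nondecreasing and bounded by $\|p\|_2^2$. Call $V_t$ *incomplete* if some $u\in\mathbb S$ has $\operatorname{dist}(\nabla f_k(u),V_t)>\delta$.

If $V_t$ is incomplete, choose such a $u$ before drawing the next batch. With probability at least $1/2$,

$$\|(\Pi_{V_{t+1}}-\Pi_{V_t})\nabla f_k(u)\|^2\ge3\delta^2/4.$$

In that case (11) and Cauchy–Schwarz give $\Phi_{t+1}-\Phi_t\ge3\delta^2/(16K^2)$. If the final space $V$ is incomplete, then so is every earlier one. Summing the expected increments gives

$$\mathbb P(V\text{ is incomplete})\cdot e^{\varepsilon K}\cdot\frac{3\delta^2}{32K^2}\le\|p\|_2^2\le e^{o(K)}.$$

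If $V$ is not incomplete, then by homogeneity the component of $\nabla f_k$ orthogonal to $V$ has norm at most $\delta$ on the whole unit ball. Integrating along the segment from $\Pi_Vu$ to $u$ proves the lemma. ∎
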